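# SHARP ERROR BOUNDS FOR DERANDOMISED L-ESTIMATORS IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Welsh (1991) constructs an adaptive L-estimator by adding a Cauchy contaminant to the residuals and then replacing the resulting rank statistic by an explicit substitute for its conditional expectation. We determine the worst-case error of this substitute over all residuals, for bounded designs and for scores of bounded variation which do not depend on the contaminant. For the Cauchy contaminant, the error in the unnormalised statistic is asymptotic to a constant times $n^{1/3}$. More generally, we find its exact order for every contaminant satisfying the Csörgő–Révész condition. In this class the error is bounded if and only if the logit of the contaminating distribution function is bi-Lipschitz. If it is unbounded and both tails satisfy a von Mises condition, it has an explicit asymptotic equivalent with the universal constant $4/27$. A closed-form adjustment of the scores makes the error bounded for every continuous contaminant.

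*Key words and phrases:* Conditional expectation, density-quantile function, L-estimator, linear model, order sampling, rank statistic.

## 1. Introduction

Adding a small independent contaminant to the residuals is a standard way of avoiding smoothness conditions in adaptive estimation; see Stone (1975), Koul and Susarla (1983) and Portnoy and Koenker (1989). It produces a randomised estimator. Welsh (1991) removed the randomisation from his L-estimator in two steps. He replaced the order statistics of the contaminated residuals by the quantiles of their expected empirical distribution, and only then averaged over the contaminant. He proved efficiency directly, so he had no need to compare the result with the true conditional expectation, and he regarded the choice of a Cauchy contaminant as a matter of convenience. How far is his formula from the conditional expectation, and does the contaminant matter?

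The same substitution has arisen in other fields. It gives the centring constant of Chernoff and Savage (1958), which Hájek (1968) and Hoeffding (1973) compared with the mean of a rank statistic. Hoeffding's inequality for arbitrary independent observations bounds the error studied below by $O(n^{1/2})$. In order sampling it gives the target inclusion probabilities. Rosén (2000) showed that these are asymptotically correct for three particular schemes, and Bondesson, Traat and Lundqvist (2006) obtained finer approximations for the scheme corresponding to a logistic contaminant. With a Gumbel contaminant it is the cache approximation of Fagin (1977) and Che, Tung and Wang (2002), which Fricker, Robert and Roberts (2012) explained by a normal approximation. The matrix of weights in Welsh's formula is also the soft permutation of Struski et al. (2025). To our knowledge, this literature does not determine how the worst-case error depends on the contaminant.

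In this paper we find that dependence for a large class of contaminants, obtain asymptotically exact constants, and show how to correct the formula.

Consider the linear model
$$Y_j=\tau+x_j'\theta_0+e_j,\qquad 1\le j\le n,$$
with $n\ge2$, an initial estimator $\theta_n$ and residuals $r_j=Y_j-x_j'\theta_n$. Let $Z_1,\dots,Z_n$ be independent of each other and of the data, with a continuous distribution function $G$, and put $r_j^*=r_j+\gamma Z_j$ for some $\gamma>0$. All probabilities and expectations are conditional on the data, so the $r_j$ are arbitrary real numbers.

### 1.1. The error and its correction

Let $a_1,\dots,a_n$ be scores, which may depend on the data but not on $\{Z_j\}$. If $r^*_{D(i)}$ is the $i$th smallest contaminated residual, the randomised statistic is
$$S^*(a)=\sum_{i=1}^n a_ix_{D(i)}.$$
Let $\widehat Q_n$ be the quantile function of $n^{-1}\sum_jG\{(\cdot-r_j)/\gamma\}$, and put
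$$p_j(s)=G\{(\widehat Q_n(s/n)-r_j)/\gamma\},\qquad 0<s<n,$$
with $p_j(s)=0$ for $s\le0$ and $p_j(s)=1$ for $s\ge n$. The explicit substitute for $ES^*(a)$ is
$$\widehat S(a)=\sum_{i=1}^na_i\sum_{j=1}^nx_j\{p_j(i)-p_j(i-1)\}.$$
Welsh's estimator is $\theta_n-\widehat I_n^{-1}(X'X)^{-1}\widehat S(a)$, where $a$ is his trimmed estimate of the optimal scores and $\widehat I_n=n^{-1}\sum a_i^2$.

Let $q_j(k)$ be the probability that $r_j^*$ is among the $k$ smallest contaminated residuals. Summation by parts gives
$$ES^*(a)-\widehat S(a)=\sum_{k=1}^{n-1}(a_k-a_{k+1})\sum_{j=1}^nx_j\{q_j(k)-p_j(k)\}.\tag{1.1}$$
Write $V(a)=\sum_k|a_k-a_{k+1}|$ and define
$$\Delta_n=\sup_{r_1,\dots,r_n}\ \max_{1\le k<n}\ \sum_{j=1}^n|q_j(k)-p_j(k)|.$$
This depends on $G$ but not on $\gamma$. By (1.1), it is the smallest constant such that, for all residuals, scores and $\{x_j\}$,
$$|ES^*(a)-\widehat S(a)|\le\Delta_n\,V(a)\max_j|x_j|.\tag{1.2}$$
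For the Cauchy contaminant, $(Z_1-Z_2)/2$ has distribution $G$, so $\Delta_2=0$. This exactness does not persist.

When $G$ has a density $g$, put
$$h(u)=g(G^{-1}(u)),\qquad \rho(u)=\frac{h(u)}{u(1-u)},\qquad \bar u=\min(u,1-u).$$
Thus $h'$ is the score function of the contaminant, and $\rho(G(t))$ is the derivative of the logit of $G(t)$. We use the following form of the condition of Csörgő and Révész (1978).

**(C)** *The density $g$ is positive on an open interval and zero elsewhere, $h$ is locally Lipschitz on $(0,1)$, and $|h'|\le\kappa\rho$ almost everywhere for some $\kappa\ge1$.*

Define
$$R_n=\sup_{0<u,w<1}\min\Big\{\frac{\rho(w)}{\rho(u)},\ (n\bar u)^{1/2},\ n\bar w\Big\},\tag{1.3}$$
and note that $1\le R_n\le(n/2)^{1/2}$.

**Theorem 1.** *Under* (C) *there is a constant $K$, depending only on $\kappa$, such that*
$$K^{-1}R_n\le1+\Delta_n\le KR_n,\qquad n\ge2.$$
*In particular, $\Delta_n$ is bounded if and only if $0<\inf\rho\le\sup\rho<\infty$.*

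Each contaminant in the following table satisfies (C).

| Contaminant | Order of $\rho(u)$ as $\bar u\to0$ | Order of $1+\Delta_n$ |
|---|---|---|
| Cauchy | $\bar u$ | $n^{1/3}$ |
| Student $t_\nu$ | $\bar u^{1/\nu}$ | $n^{1/(\nu+2)}$ |
| Logistic, Laplace | $1$ | $1$ |
| Normal | $\{\log(1/\bar u)\}^{1/2}$ | $(\log n)^{1/2}$ |
| $g(t)\propto(1-t^2)^\beta$ on $(-1,1)$, $\beta\ge0$ | $\bar u^{-1/(\beta+1)}$ | $n^{1/(\beta+2)}$ |

Both heavy and light tails make the error grow. The uniform contaminant attains the order of Hoeffding's bound.

To describe the constant in the Cauchy case, let $\xi$ be standard normal. For $b>0$ and a finite measure $\mu$ with finite support, let $T$ be the solution of
$$bT+\int\{G(T-r)-G(-r)\}\,d\mu(r)=\xi,\tag{1.4}$$
and put
$$\mathcal J(b,\mu)=b|ET|+\int|EG(T-r)-G(-r)|\,d\mu(r).$$

**Theorem 2.** (i) *If $G$ is standard Cauchy, then*
$$n^{-1/3}\Delta_n\to c_*=\sup_{b,\mu}\,(b/\pi)^{1/3}\mathcal J(b,\mu),\qquad 0<c_*<\infty.$$

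(ii) *Suppose that* (C) *holds, that $R_n\to\infty$, and that $h$ is continuously differentiable and satisfies the von Mises conditions*
$$\lim_{u\downarrow0}\frac{uh'(u)}{h(u)}=1,\qquad\lim_{u\uparrow1}\frac{(1-u)h'(u)}{h(u)}=-1.\tag{1.5}$$
*Then*
$$\Delta_n\sim\frac4{27}L_n,\qquad L_n=\max_{\bar w\ge R_n/n}|h'(w)|\ \max_{\bar u\ge R_n^2/n}\frac1{\rho(u)}.$$

For the normal contaminant, $h'=-\Phi^{-1}$. Since $4\Phi(t)\{1-\Phi(t)\}\le e^{-t^2/2}$ with equality at zero, $\max1/\rho=(2\pi)^{1/2}/4$. For the Gumbel contaminant $G(t)=1-\exp(-e^t)$, we have $h'(u)=1+\log(1-u)$ and $\sup1/\rho=1$. Hence
$$\Delta_n\sim\frac2{27}(\pi\log n)^{1/2}\quad\text{(normal)},\qquad\qquad\Delta_n\sim\frac4{27}\log n\quad\text{(Gumbel)}.$$
The second expression is therefore the worst-case total absolute error of the Fagin–Che approximation to the occupancy probabilities of $n$ items in a least-recently-used cache with independent requests.

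The growing part of the error can always be removed by changing the scores. Put $\sigma^2(s)=\sum_jp_j(s)\{1-p_j(s)\}$ and
$$\widetilde a_i=a_n+\sum_{k=1}^{n-1}(a_k-a_{k+1})\,\Phi\Big(\frac{k-i+1/2}{\sigma(k)}\Big),\tag{1.6}$$
where the argument of $\Phi$ is read as $\pm\infty$ if $\sigma(k)=0$.

**Theorem 3.** *There is an absolute constant $K$ such that, for every continuous $G$ and all $n$, $\gamma$, residuals, scores and $\{x_j\}$,*
$$|ES^*(a)-\widehat S(\widetilde a)|\le K\,V(a)\max_j|x_j|.$$

The adjustment uses only the numbers $p_j(k)$ which already enter $\widehat S$, so no numerical integration is required.

A change of order $n^{1/2}$ in $\widehat S$ is a first-order change in the estimator. The following consequence is stated on that scale.

**Corollary.** *Let $G$ be Cauchy and $0<v<1/3$. The supremum of $n^{-1/2}|ES^*(a)-\widehat S(a)|$ over all residuals, all scores with $V(a)\le1$, and all scalar designs with*
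$$\sum_jx_j=0,\qquad\sum_jx_j^2=n,\qquad\max_j|x_j|\le n^v,$$
*is of exact order $n^{v-1/6}$ as $n\to\infty$.*

Uniform first-order agreement thus fails under Welsh's design condition $v=1/4$. It holds for every $v<1/2$ if the contaminant is normal or logistic, or if the scores are adjusted by (1.6). These are statements about the worst residuals. They do not conflict with Welsh's efficiency theorem, which concerns residuals generated by the model.

### 1.2. The source of the error

The following heuristic explains (1.3). The formula $\widehat S$ treats the $k$th order statistic as fixed. On the scale of $s$, however, it fluctuates about $k$ with standard deviation roughly $\sigma(k)$. We therefore expect the main part of $q_j(k)-p_j(k)$ to be $\sigma^2(k)p_j''(k)/2$.

The variance and the curvature can come from different residuals. A cluster with $p_j=u$ and small $\rho(u)$ supplies much variance but does little to fix the position of the order statistic. A second cluster with $p_j=w$ and large $\rho(w)$ responds nonlinearly to that position. The resulting error is of order $R=\rho(w)/\rho(u)$, provided the clusters have at least about $R^2/\bar u$ and $R/\bar w$ members. Requiring both numbers to be at most $n$ gives (1.3). In the Cauchy case this amounts to about $n^{1/3}$ residuals near the threshold, with the others at a distance of order $\gamma n^{1/3}$.

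### 1.3. The main steps in the proofs

Section 2 contains the analytic facts about $p=(p_1,\dots,p_n)$, including a way of replacing the extreme tails of $G$ by logistic tails. In Section 3 we show that $q(k)=(q_1(k),\dots,q_n(k))$ is within an absolute constant of $Ep(k+\sigma(k)\xi)$ in the $\ell_1$ norm. This proves Theorem 3 and reduces the other results to statements about $p$.

In Section 4, Lemmas 4.1 and 4.2 prove Theorem 1, by a Taylor expansion and by the two-cluster construction respectively. Lemmas 4.3 and 4.4 sharpen these arguments to give Theorem 2(ii). Lemma 4.5 treats the Cauchy limit.

## 2. Properties of the Contaminating Distribution

From now on we take $\gamma=1$ and write $\|\cdot\|$ for the $\ell_1$ norm. The letter $K$ stands for a constant whose value may change from line to line.

Put $H(t)=\sum_jG(t-r_j)$, so that $p_j(H(t))=G(t-r_j)$. Each $p_j$ is nondecreasing and $\sum_jp_j(s)=s$ on $[0,n]$. Hence
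$$\|p(s)-p(s')\|\le|s-s'|,\qquad|\sigma^2(s)-\sigma^2(s')|\le|s-s'|\tag{2.1}$$
for all $s,s'$, and $\sigma^2(s)\le\min(s,n-s,n/4)$ on $[0,n]$. Define
$$d(s)=Ep(s+\sigma(s)\xi)-p(s).$$
By (2.1),
$$\|d(s)\|\le\sigma(s),\qquad\|d(s)-d(s')\|\le3\quad\text{if }|s-s'|\le1.\tag{2.2}$$

These facts need only the continuity of $G$. For the rest of the section assume (C), and let $\ell(u)=\log\{u/(1-u)\}$. Then
$$\frac{d\log h}{d\ell}=\frac{h'}{\rho},\qquad\frac{d\log\rho}{d\ell}=\frac{h'}{\rho}-(1-2u),\qquad\frac{d\,\ell(G(t))}{dt}=\rho(G(t)).\tag{2.3}$$
While $\ell$ moves by at most one, $h$ and $\rho$ therefore change by factors of at most $e^\kappa$ and $e^{\kappa+1}$. With $u_t=G(G^{-1}(u)+t)$, it follows that if $e^{\kappa+1}\rho(u)|t|\le1$, then
$$|\ell(u_t)-\ell(u)|\le e^{\kappa+1}\rho(u)|t|,\qquad|u_t-u|\le e^\kappa h(u)|t|.\tag{2.4}$$

On an interval of $s$ on which all the $p_j$ lie in $(0,1)$, put
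$$m=\sum_jh(p_j),\qquad\omega_j=h(p_j)/m,\qquad\psi_j=h'(p_j),\qquad\psi_\omega=\sum_j\omega_j\psi_j.$$
Differentiating $p_j(H(t))=G(t-r_j)$ gives, almost everywhere,
$$p_j'=\omega_j,\qquad m'=\psi_\omega,\qquad p_j''=\omega_j(\psi_j-\psi_\omega)/m.\tag{2.5}$$
A mean absolute deviation is at most the standard deviation, so $\|p''\|\le\max_j|\psi_j|/m$.

For $0<\varepsilon\le1/2$, let
$$A(\varepsilon)=\max_{\bar u\ge\varepsilon}\rho(u),\qquad B(\varepsilon)=\max_{\bar u\ge\varepsilon}1/\rho(u).$$
Whenever the arguments below are at most $1/2$, (1.3) gives
$$A(2R_n/n)B(4R_n^2/n)\le R_n,\qquad A\{R_n/(2n)\}B\{R_n^2/(4n)\}\ge R_n/2.\tag{2.6}$$

**Lemma 2.1.** *Define $\widetilde G$ by letting $\ell(\widetilde G)$ equal $\ell(G)$ on $[G^{-1}(\varepsilon),G^{-1}(1-\varepsilon)]$ and continuing it along its tangents outside this interval. Let $\widetilde h$ and $\widetilde p$ correspond to $\widetilde G$, with the same residuals. Then $\widetilde h=h$ on $[\varepsilon,1-\varepsilon]$ and $|\widetilde h'|\le\max\{\rho(\varepsilon),\rho(1-\varepsilon)\}$ elsewhere. Moreover,*
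$$\|\widetilde p(s)-p(s)\|\le2n\varepsilon\qquad\text{for all }s.$$

**Proof.** For $u<\varepsilon$ we have $\widetilde h(u)=\rho(\varepsilon)u(1-u)$, and similarly in the upper tail. This gives the statements about $\widetilde h$.

Next, $|\widetilde G-G|\le\varepsilon$. For $0<s<n$, choose $t$ with $H(t)=s$ and put $\widetilde s=\sum_j\widetilde G(t-r_j)$. Both $\|\widetilde p(\widetilde s)-p(s)\|$ and $|\widetilde s-s|$ are at most $n\varepsilon$, and we apply (2.1) to $\widetilde p$. For other $s$ the two vectors coincide. ∎

The constant in Theorem 2(ii) comes from the next inequality.

**Lemma 2.2.** *If $Y$ is a random variable with $|Y|\le1$, then $P(Y=0)\,E|Y-EY|\le8/27$.*

**Proof.** We may assume $EY\ge0$. Put $\alpha=P(Y>EY)$, $\beta=P(Y<0)$ and $\nu=E(Y;Y>EY)\le\alpha$. Then $EY\ge\nu-\beta$, so
$$E|Y-EY|=2(\nu-\alpha EY)\le2\alpha(1-\alpha+\beta).$$
Since $P(Y=0)\le1-\alpha-\beta$, the product is at most $2\alpha(1-\alpha)^2\le8/27$. ∎

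## 3. Properties of the Contaminated Ranks

In this section $G$ is any continuous distribution function and all constants are absolute. We use the nonuniform Berry–Esseen inequality of Bikelis (1966): if $W_1,\dots,W_n$ are independent with mean zero and total variance $v>0$, then
$$\Big|P\Big(\sum_jW_j\le y\Big)-\Phi(y/v^{1/2})\Big|\le\frac{K\sum_jE|W_j|^3}{(v^{1/2}+|y|)^3}.\tag{3.1}$$
Fricker, Robert and Roberts (2012) used a normal approximation to the count $N(s)$ below in the Gumbel case. The nonuniform bound lets us integrate the error over all thresholds.

**Lemma 3.1.** *For $1\le k<n$, $\ \|q(k)-Ep(k+\sigma(k)\xi)\|\le K$.*

**Proof.** The variables $U_j=H(r_j^*)$ are independent with continuous distribution functions $p_j$. They are therefore almost surely distinct, and have the same ranks as the $r_j^*$. Let $N(s)=\#\{l:U_l\le s\}$, which has mean $s$ and variance $\sigma^2(s)$, and let $N_j(s)$ be the same count with $U_j$ omitted. Write $\sigma=\sigma(k)$ and $\Psi(y,v)=P(v^{1/2}\xi\le y)$. Conditioning on $U_j$ gives
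$$q_j(k)=\int_0^nP\{N_j(s)\le k-1\}\,p_j'(s)\,ds,\qquad Ep_j(k+\sigma\xi)=\int_0^n\Psi(k-s,\sigma^2)\,p_j'(s)\,ds.$$
The probability in the first integral lies between $P\{N(s)\le k-1\}$ and $P\{N(s)\le k\}$. Since $\sum_jp_j'=1$ almost everywhere, it is enough to show that
$$\int_0^n\big|P\{N(s)\le i\}-\Psi(k-s,\sigma^2)\big|\,ds\le K,\qquad i=k-1,\,k.\tag{3.2}$$

Put $z=|k-s|$. The region $z<2$ contributes at most $4$, so let $z\ge2$. By (2.1), every point $(y,v)$ on the segment from $(i-s,\sigma^2(s))$ to $(k-s,\sigma^2)$ satisfies $|y|\ge z/2$ and $|v-\sigma^2|\le z$. Hence $v^{1/2}+|y|\ge(\sigma+z)/4$ and
$$\frac v{(v^{1/2}+|y|)^3}\le64\,\frac{\sigma^2+z}{(\sigma+z)^3}.\tag{3.3}$$

The third absolute central moment of an indicator is at most its variance. By (3.1), $|P\{N(s)\le i\}-\Psi(i-s,\sigma^2(s))|$ is thus at most a constant times the right side of (3.3). This difference is zero if $\sigma(s)=0$. Direct differentiation also gives
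$$|\partial_y\Psi|+|y|\,|\partial_v\Psi|\le Kv/(v^{1/2}+|y|)^3.$$
Along the segment, $y$ changes by at most $1$ and $v$ by at most $z\le2|y|$. The same bound therefore holds for $|\Psi(i-s,\sigma^2(s))-\Psi(k-s,\sigma^2)|$. Finally,
$$\int_2^\infty\frac{\sigma^2+z}{(\sigma+z)^3}\,dz\le1,$$
which proves (3.2). ∎

**Proof of Theorem 3.** Let $I_k=\lfloor k+\sigma(k)\xi+1/2\rfloor$, so that $P(I_k\ge i)=\Phi\{(k-i+1/2)/\sigma(k)\}$. By (1.6),
$$\widehat S(\widetilde a)=a_n\sum_jx_j+\sum_{k=1}^{n-1}(a_k-a_{k+1})\sum_jx_jEp_j(I_k).$$
The same expression with $q_j(k)$ in place of $Ep_j(I_k)$ equals $ES^*(a)$. Lemma 3.1 and (2.1) give $\|q(k)-Ep(I_k)\|\le K+1/2$. ∎

Every $s\in(0,n)$ is within distance one of an integer $k$ with $1\le k<n$. For such a pair, Lemma 3.1 and (2.2) give
$$\|q(k)-p(k)-d(s)\|\le K,\qquad\text{and hence}\qquad\Big|\Delta_n-\sup_{r,s}\|d(s)\|\Big|\le K.\tag{3.4}$$

**Lemma 3.2.** *Fix $n_0$ residuals and $1\le k<n_0$, and adjoin further residuals which tend to $+\infty$. Then $p_j(k)$ and $q_j(k)$ tend to their former values for the original residuals, and to zero for the new ones. In particular, $\Delta_n$ is nondecreasing.*

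**Proof.** With probability tending to one, every new contaminated residual exceeds every original one. This gives the statement about $q$. If $t$ solves $H(t)=k$ for the original residuals, then $H(t)\to k$ for the enlarged set, and the statement about $p$ follows from (2.1). ∎

## 4. Properties of $\Delta_n$

Assume (C) throughout this section. We begin with two inequalities used in both upper bounds.

Fix the residuals and $s\in(0,n)$ with $\sigma=\sigma(s)>0$. Let $0<\delta<1$ and $0<\varepsilon\le\varepsilon'\le1/2$, and take $\widetilde p$ from Lemma 2.1. Replacing $p$ by $\widetilde p$ in $d(s)$, with $\sigma$ unchanged, costs at most $4n\varepsilon$. The event $|\xi|>\delta\sigma$ contributes at most $E(\sigma|\xi|;|\xi|>\delta\sigma)\le1/\delta$. On its complement we use a Taylor expansion, whose linear term has mean zero by symmetry. Thus
$$\|d(s)\|\le4n\varepsilon+\frac1\delta+\frac{\sigma^2}2\operatorname*{ess\,sup}_{|y-s|\le\delta\sigma^2}\|\widetilde p''(y)\|.\tag{4.1}$$

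For $y$ in this range, let $m,\omega_j,\psi_j$ be the quantities in (2.5) for $\widetilde p(y)$, and let $J=\{j:\varepsilon'\le\widetilde p_j(y)\le1-\varepsilon'\}$. By (2.1) and Lemma 2.1,
$$m\sum_{j\in J}\frac{\omega_j}{\rho(\widetilde p_j)}=\sum_{j\in J}\widetilde p_j(1-\widetilde p_j)\ge(1-\delta)\sigma^2-2n\varepsilon-n\varepsilon'.\tag{4.2}$$

**Lemma 4.1.** *$\Delta_n\le KR_n$, where $K$ depends only on $\kappa$.*

**Proof.** Put $R=2R_n\ge2$. If $\sigma\le4R$, then $\|d(s)\|\le8R_n$ by (2.2).

Otherwise take $\delta=1/2$, $\varepsilon=R/n$ and $\varepsilon'=R^2/n$. Since $\sigma^2\le n/4$, we have $\varepsilon'<1/64$. The right side of (4.2) is at least $\sigma^2/4$, so $m\ge\sigma^2/\{4B(\varepsilon')\}$. Also $|\psi_j|\le\kappa A(\varepsilon)$ by Lemma 2.1. By (2.5), (2.6) and (4.1),
$$\|d(s)\|\le4R+2+2\kappa A(\varepsilon)B(\varepsilon')\le(10+2\kappa)R_n.$$
Now apply (3.4). ∎

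In the constructions below, a *cluster at level $u$* is a set of residuals all equal to $-G^{-1}(u)$. Its members have $p_j(H(t))=u_t$.

**Lemma 4.2.** *There are $c_0,R_0>0$, depending only on $\kappa$, with the following property. Suppose the minimum in* (1.3) *at $(u,w)$ is at least $R\ge R_0$. Then there is a configuration of two clusters, of sizes satisfying $n_1+n_2\le n/2$ and $n_2\le R/\bar w$, and an integer $1\le k<n_1+n_2$, such that*
$$\Big|\sum_{j\in\text{second cluster}}\{q_j(k)-p_j(k)\}\Big|\ge c_0R.$$

**Proof.** Changing the signs of the residuals and of the contaminant reverses the ranks and replaces $\rho(u)$ by $\rho(1-u)$. We may therefore assume $w\le1/2$.

Put $t_1=G^{-1}(w)-G^{-1}(w/20)$. Since $\ell(w)-\ell(w/20)\le\log40$, (2.3) gives $t_1\le K_1/\rho(w)$ with $K_1=40^{\kappa+1}\log40$. Thus $\rho(u)t_1\le K_1/R$. For large $R_0$, (2.4) then gives
$$u_{t_1}-u\le K_2u(1-u)/R,\qquad K_2=e^\kappa K_1.$$

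Let $\sigma_0=R/(4K_2)$. Take clusters at levels $u$ and $w/20$, of sizes
$$n_1=\lceil\sigma_0^2/\{u(1-u)\}\rceil,\qquad n_2=\lceil\sigma_0/(2w)\rceil.$$
Since $R^2\le n\bar u$ and $R\le nw$, the size restrictions hold for large $R_0$. With $s=H(0)$ we have $\sigma(s)\ge\sigma_0$ and, again for large $R_0$,
$$H(t_1)-s\le K_2(\sigma_0^2+1)/R+\sigma_0/2+1\le\sigma_0.$$

Let $\Lambda$ be the sum of the $p_j$ over the second cluster. It is nonnegative and nondecreasing, with $\Lambda(s)=n_2w/20$ and $\Lambda(H(t_1))=n_2w$. Therefore
$$E\Lambda(s+\sigma(s)\xi)-\Lambda(s)\ge\{P(\xi\ge1)-1/20\}\,n_2w\ge\sigma_0/20.$$
The lemma follows from (3.4) on increasing $R_0$ once more. ∎

**Proof of Theorem 1.** The upper bound is Lemma 4.1. If $R_n\ge2R_0$, Lemmas 4.2 and 3.2 give $\Delta_n\ge c_0R_n/2$. Otherwise the lower bound is trivial. The last assertion holds because $\sup_nR_n=\sup\rho/\inf\rho$. ∎

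**Proof of the Corollary.** The upper bound follows from (1.2) and Theorem 1.

For the lower bound, use Lemma 4.2 with $w=1/2$, $u=n^{-1/3}$ and $R$ of order $n^{1/3}$, so that $n_2=O(n^{1/3})$. Complete the sample with at least $n/2$ distant residuals as in Lemma 3.2. Put $x_j=0$ on the first cluster and $x_j=n^v$ on the second. These values have sum and sum of squares $o(n)$. The remaining $x_j$ can therefore be chosen bounded by $2$ in absolute value so that $\sum x_j=0$ and $\sum x_j^2=n$. Now take $a_i=I(i\le k)$ in (1.1). ∎

For the next two lemmas, assume the conditions of Theorem 2(ii) and put $A^*(\varepsilon)=\max_{\bar w\ge\varepsilon}|h'(w)|$. By (1.5), $h'/\rho$ tends to $1$ at zero and to $-1$ at one. It is therefore uniformly continuous as a function of $\ell$. By (2.3), $\rho$ and $|h'|$ are slowly varying at both ends.

It follows that $A$, $A^*$ and $B$ are slowly varying at zero, and that $A^*\asymp A$ there. Since $R_n\le A(1/n)B(1/n)$, we have $R_n=n^{o(1)}$. By (2.6), $L_n\asymp R_n$. Consequently, for any fixed $c_1,c_2>0$,
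$$A^*(c_1L_n/n)\,B(c_2L_n^2/n)\sim L_n\to\infty.\tag{4.3}$$

**Lemma 4.3.** $\limsup\Delta_n/L_n\le4/27$.

**Proof.** By (2.2) and (3.4), we need only bound $\|d(s)\|$ when $\sigma>L_n/7$. Fix $0<\delta<1/3$ and take $\varepsilon=\delta L_n/n$ and $\varepsilon'=\delta L_n^2/(49n)$. For large $n$, the right side of (4.2) is at least $(1-3\delta)\sigma^2$.

Write $B=B(\varepsilon')$ and $\widetilde A=\max\{A^*(\varepsilon),\rho(\varepsilon),\rho(1-\varepsilon)\}$. Then $|\psi_j|\le\widetilde A$ by Lemma 2.1, and $\widetilde AB\sim L_n$ by (1.5) and (4.3). Let
$$J_0=\{j\in J:1/\rho(\widetilde p_j)\ge\delta B\}.$$
For $j\in J_0$ and large $n$, (C) gives $|\psi_j|\le\kappa/(\delta B)\le\delta\widetilde A$.

Draw an index $j$ with probabilities $\omega_j$. Let $Y=0$ if $j\in J_0$, and $Y=\psi_j/\widetilde A$ otherwise. By (4.2) and (2.5),
$$(1-3\delta)\frac{\sigma^2}m\le B\{P(Y=0)+\delta\},\qquad m\|\widetilde p''(y)\|\le\widetilde A\,(E|Y-EY|+2\delta).$$
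Multiply these inequalities and apply Lemma 2.2 and (4.1). This yields
$$\limsup\frac{\Delta_n}{L_n}\le4\delta+\frac{8/27+5\delta}{2(1-3\delta)}.$$
Let $\delta\downarrow0$. ∎

**Lemma 4.4.** $\liminf\Delta_n/L_n\ge4/27$.

**Proof.** Let $M=M_n\to\infty$ so slowly that $M^3L_n^2/n\to0$ and (4.3) holds with $c_1=c_2=M^3$. Let $w$ and $u$ attain the two maxima there. Then
$$L:=|h'(w)|/\rho(u)\sim L_n,\qquad\rho(w)\asymp|h'(w)|.$$
Take clusters at levels $u$ and $w$, of sizes
$$n_1=\lceil M^2L^2/\{u(1-u)\}\rceil,\qquad n_2=\lceil n_1h(u)/\{2h(w)\}\rceil.$$
Then $n_2w(1-w)\asymp M^2L$, and the lower bounds on $\bar u$ and $\bar w$ give $n_1+n_2=O(n/M)$. At $s=H(0)$ we have
$$\sigma\sim ML,\qquad m\sim\tfrac32M^2L|h'(w)|,\qquad\Omega\to\tfrac13,\tag{4.4}$$
where $\Omega$ is the sum of the $\omega_j$ over the second cluster.

Consider $|t|\le M^{-1/2}/|h'(w)|$. By (2.4), the logits of $u_t$ and $w_t$ move by $o(1)$ uniformly in this range. Hence the statements about $m$ and $\Omega$ in (4.4) hold throughout it. Also $h'(u_t)=O(\rho(u))=o(|h'(w)|)$, and the uniform continuity of $h'/\rho$ in $\ell$ gives $h'(w_t)\sim h'(w)$.

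Since $H'=m$, the corresponding range of $y=H(t)$ eventually contains $|y-s|\le M^{1/2}\sigma$. Let $\Lambda$ be the sum of the $p_j$ over the second cluster. By (2.5), uniformly on this interval,
$$\Lambda''(y)=\frac{\Omega(1-\Omega)\{h'(w_t)-h'(u_t)\}}m\sim\frac{4\operatorname{sgn}h'(w)}{27M^2L}.$$
The event $|\xi|>M^{1/2}$ contributes at most $\sigma E(|\xi|;|\xi|>M^{1/2})=o(L)$. A Taylor expansion on its complement therefore gives
$$|E\Lambda(s+\sigma\xi)-\Lambda(s)|\sim\tfrac2{27}L.$$
The sum over the first cluster has second derivative $-\Lambda''$ and contributes the same amount. The lemma follows from (3.4) and Lemma 3.2. ∎

Lemmas 4.3 and 4.4 prove Theorem 2(ii). The last lemma proves Theorem 2(i).

**Lemma 4.5.** *If $G$ is standard Cauchy, then $n^{-1/3}\Delta_n\to c_*\in(0,\infty)$.*

**Proof.** Take any configuration and any $s\in(0,n)$. Translate the residuals so that $s=H(0)$, and write $\sigma=\sigma(s)$ and $m=m(s)$.

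Here $h(u)=\sin^2(\pi u)/\pi$, so $|h'|\le1$ and $m\le\min(s,n-s)$. By (2.5), $\|p''(y)\|\le2/m$ for $|y-s|\le m/2$. Using (2.1) outside this interval, we obtain
$$\|p(y)-p(s)-(y-s)p'(s)\|\le4(y-s)^2/m$$
for all $y$. Hence
$$\|d(s)\|\le4\sigma^2/m.\tag{4.5}$$

Put $M=n^{1/12}$. Call $r_j$ *near* if $|r_j|\le M$ and *far* otherwise, and define
$$b=\sigma^{-1}\sum_{\text{far}}g(r_j),\qquad\mu=\sigma^{-1}\sum_{\text{near}}\delta_{r_j},\tag{4.6}$$
where $\delta_r$ is the unit mass at $r$. We claim that, if $b>0$,
$$\big|\,\|d(s)\|-\sigma\mathcal J(b,\mu)\big|\le K\sigma/(bM).\tag{4.7}$$

Let $T$ solve (1.4), so that $|T|\le|\xi|/b$. Let $p^\circ$ have coordinates $G(T-r_j)$ for near residuals and $G(-r_j)+Tg(r_j)$ for far residuals. The coordinates of $p^\circ-p(s)$ have a common sign and sum to $\sigma\xi$, and $\|Ep^\circ-p(s)\|=\sigma\mathcal J(b,\mu)$. For $|r|>M$ and $|t|\le M/2$,
$$|G(t-r)-G(-r)-tg(r)|\le Kt^2g(r)/M.$$
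Thus if $|\xi|\le bM/2$, then $\|p^\circ-p(H(T))\|\le K\sigma\xi^2/(bM)$. Summing coordinates gives the same bound for $|H(T)-s-\sigma\xi|$, and so by (2.1),
$$\|p^\circ-p(s+\sigma\xi)\|\le K\sigma\xi^2/(bM).$$
If $|\xi|>bM/2$, this inequality holds because its left side is at most $2\sigma|\xi|$. Taking expectations proves (4.7).

For the lower bound, fix a pair $(b_0,\mu_0)$ and put $\sigma_0=(b_0n/\pi)^{1/3}$. Place $\lfloor\sigma_0\mu_0\{r\}\rfloor$ residuals at each atom $r$ of $\mu_0$, and all the others at $n/(\pi\sigma_0^2)$. Then $\sigma\sim\sigma_0$ and the pair (4.6) converges to $(b_0,\mu_0)$. By dominated convergence, $\mathcal J(b,\mu)\to\mathcal J(b_0,\mu_0)$. Hence (4.7) and (3.4) give $\liminf n^{-1/3}\Delta_n\ge c_*$. In particular, $c_*<\infty$ by Theorem 1.

For the upper bound, use (3.4) to choose configurations with $\|d(s)\|\ge\Delta_n-K$. Theorem 1, (2.2) and (4.5) show that, for large $n$,
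$$\sigma\ge n^{1/3}/K,\qquad m\le K\sigma^2n^{-1/3}.$$
The number of near residuals is therefore at most $\pi(1+M^2)m=o(\sigma^2)$. Since $G(r)\{1-G(r)\}\le1/(\pi|r|)$, the Cauchy–Schwarz inequality gives
$$\{1-o(1)\}\sigma^2\le\sum_{\text{far}}\frac1{\pi|r_j|}\le\{(1+M^{-2})\,nb\sigma/\pi\}^{1/2}.$$
Thus $\sigma\le\{1+o(1)\}(nb/\pi)^{1/3}$, and $b$ is bounded away from zero. The right side of (4.7) is then $o(n^{1/3})$, so
$$\|d(s)\|\le\{c_*+o(1)\}n^{1/3}.$$
This proves the convergence, and $c_*>0$ by Theorem 1. ∎
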